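# An Additive Limit for Clustering with Independent Features, and a Cost Function That Attains Its Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $D^{o(1)}$, how much signal is needed to cluster $n\le D$ subjects measured on $D$ independent features whose distributions are unknown and may all differ. The clusters are assumed to have comparable sizes and at least four members. For each pair of clusters, a feature has an explicit *worth*, built from Rényi informations of orders between 1 and 2, and worths add.

If the total worth of at most $D/2$ given features tends to zero, and the directions of weak effects are unknown, the other features can be chosen so that no procedure separates the pair better than a blind guess. If the total is at least $D^\varepsilon$ for every pair, counting only features from a family with relatively compact normalized scores, then one rank-based cost function recovers the partition exactly, whatever the other features are. The compactness condition holds for every finite list of distributions and for bounded shifts of noise with finite Fisher information. The cost function takes time exponential in $n$.

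For two clusters and worst-case noise we obtain three thresholds. For fixed $n$, the $\sqrt D$ barrier of Koepke and Clarke holds for every method, including feature selection. For $D^\gamma$ copies of an arbitrary informative feature, $0<\gamma<1/2$, we find the sharp constant in the required sample size $n\sim t\log D$. For rare, weak shifts, the Gaussian classification boundary is attained without labels or knowledge of the noise.

**Key Words:** Clustering impossibility, high dimensions, cost function, feature selection, Augustin information

**Running Title:** An Additive Limit for Clustering

## 1 INTRODUCTION

In many studies a few dozen subjects are measured on thousands of features, most of which have nothing to do with the grouping being sought. Koepke and Clarke [1] asked how much irrelevant material a clustering criterion can withstand. They used the model
$$\mathbf Y=\mathbf x+\boldsymbol\varepsilon, \tag{1}$$
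with $n$ subjects, $D$ features, and a noise distribution that may change from feature to feature. For fixed $n$, they showed that squared error cannot rank two partitions when the squared separation is $o(\sqrt D)$. They obtained related results for other costs and recommended feature selection.

This leaves open whether the obstacle lies in the cost functions or in the data, and how much feature selection can gain. We answer both questions, allowing each feature to have an arbitrary distribution in each cluster.

Suppose a feature has laws $F$ and $G$ in two clusters of sizes $a$ and $b$. Let $\tau$ be the Le Cam divergence between $F$ and $G$, which is comparable to the squared Hellinger distance. With $\mathsf D_\alpha$ denoting Rényi divergence, put $J_\alpha=\inf_\nu\{a\mathsf D_\alpha(F\|\nu)+b\mathsf D_\alpha(G\|\nu)\}$. The worth of the feature is
$$v=\tau\,\inf_{0\le\rho\le1/2}\left(\frac{n\,e^{J_{1/(1-\rho)}}}{D}\right)^{\rho}. \tag{2}$$
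Let $\Lambda$ be the sum of the worths. Under the conditions in the abstract, clustering is impossible against worst-case noise when $\Lambda\to0$ (Theorem 3.1), and exact clustering is possible when $\Lambda\ge D^\varepsilon$ (Theorem 4.2).

A feature too weak to be noticed on its own is worth about $\tau\sqrt{n/D}$, which gives the condition of [1]. A feature that stands out from all the noise is worth $\tau$. Formula (2) gives the value of selection at every stage between these two.

The closest earlier result is that of Jin, Ke and Wang [2]. They found the polynomial exponents of the statistical limit for two clusters, standard normal noise, signals of a common size and $n=D^\theta$. Other Gaussian limits appear in [3, 4, 5], and [6] gives non-asymptotic rates for the related problem of submatrix detection. Sufficient conditions that do not need normality are given in [7, 8, 9]. With labels available, Jin [10] identified the Gaussian classification boundary, and [11] treats many classes. To our knowledge, matching bounds for clustering were not known without a specified noise distribution. Our bounds cover heterogeneous features and every sample size $n\le D$.

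Several ingredients are borrowed. The detection of sparse mixtures was developed in [12, 13], for general known distributions in [14], and with permutation calibration in [15]. The quantity $J_\alpha/(a+b)$ is Augustin's information [16], and exponents like the one in (2) occur in soft covering [17]. Our weights use empirical mutual information, as universal decoders do [18], and resemble the $p^{-1/2}$ scores of [19]. The bound for self-normalized symmetric sums is classical [20]. The idea that independence among features lets unlabelled data choose among candidate labellings comes from co-training [21].

Section 2 defines the model and the worth. Section 3 proves the impossibility theorem. Section 4 constructs the cost function and proves that it succeeds. Section 5 evaluates the limit in three regimes. Proofs of the technical lemmas are in the Appendix.

## 2 FORMAL SETTING

**Definition 2.1.** *Let $\mathcal P=\{P_1,\dots,P_K\}$, $K\ge2$, be a partition of $\{1,\dots,n\}$, with $n_k=|P_k|$. The $D\times n$ matrix $\mathbf Y$ has independent real entries, and $Y_{di}\sim F_{dk}$ for $i\in P_k$. We assume throughout that*
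$$n\le D,\qquad n_k\ge\max(4,\kappa n)$$
*for a fixed $\kappa>0$. Feature $d$ is* pure noise *if $F_{dk}$ does not depend on $k$.*

Thus $K\le1/\kappa$. No moments are assumed. We write
$$\ell=\log D,\qquad R=\log(D/n),\qquad W=e^{R/2}=\sqrt{D/n},$$
and $Fg=\int g\,dF$.

### 2.1 The Worth of a Feature

For $\alpha>1$ let $\mathsf D_\alpha(F\|\nu)=(\alpha-1)^{-1}\log\int(dF/d\nu)^\alpha d\nu$, with value $\infty$ unless $F\ll\nu$. Let $\mathsf D_1=\mathrm{KL}$. This divergence is nondecreasing in $\alpha$ and convex in $\nu$ [22].

**Definition 2.2.** *For laws $F,G$ put $M=(F+G)/2$ and $u=dF/dM-1\in[-1,1]$, so that $dG/dM=1-u$. Define*
$$\tau=\int u^2dM,\qquad J_\alpha(F,G;a,b)=\inf_\nu\{a\mathsf D_\alpha(F\|\nu)+b\mathsf D_\alpha(G\|\nu)\},$$
$$\psi(F,G;a,b)=\sup_{0\le\rho\le1/2}\rho\,\big(R-J_{1/(1-\rho)}\big),\qquad v(F,G;a,b)=\tau e^{-\psi}.$$
*The* worth *of feature $d$ for clusters $k,k'$ is $v(F_{dk},F_{dk'};n_k,n_{k'})$.*

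**Lemma 2.3.** *If $a+b\le n$ and $1\le\alpha\le2$, then $\min(a,b)\,\tau\le J_\alpha\le n\tau$. Consequently*
$$\max\{0,(R-n\tau)/2\}\le\psi\le R/2,\qquad \tau/W\le v\le e^{n\tau/2}\,\tau/W. \tag{3}$$

*Proof.* For the upper bound take $\nu=M$ and use $\mathsf D_2(F\|M)=\mathsf D_2(G\|M)=\log(1+\tau)$. For the lower bound, $\mathrm{KL}(F\|\nu)+\mathrm{KL}(G\|\nu)$ is minimized at $\nu=M$, where it equals
$$\mathrm{JS}(F,G):=\sum_{j\ge1}\frac{1}{j(2j-1)}\int u^{2j}dM\ \ge\ \tau. \tag{4}$$
The bounds (3) follow from $J_\alpha\ge0$ and the choices $\rho=0$ and $\rho=1/2$. □

### 2.2 Regular Families

The impossibility theorem needs no condition on the laws. A procedure that does not know them needs some control on the scale at which they differ.

**Definition 2.4.** *The* score *of a pair $F\ne G$ is the unit vector $\varphi=\tau^{-1/2}\,u\circ M^{-1}$ in $L^2(0,1)$, where $M^{-1}$ is the quantile function of $M$. A family $\mathcal W$ of pairs is* regular *if its scores form a relatively compact set.*

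Every finite family is regular, and so is a finite union of regular families. Interchanging $F$ and $G$ changes only the sign of the score, so we take $\mathcal W$ to be closed under interchange. A strictly increasing transformation leaves the score unchanged, so every feature may have its own unknown scale of measurement. Model (1) is covered by the following.

**Lemma 2.5.**

*A. Let $f_0$ be an absolutely continuous density with finite Fisher information $\mathcal I$. The pairs of translates of $f_0$ whose relative shift $\Delta\neq0$ lies in a bounded set form a regular family. On it $\tau\asymp\Delta^2$, and $\tau\sim\mathcal I\Delta^2/4$ as $\Delta\to0$.*

*B. Along a regular family with $\tau\to0$ and $a/(a+b)\to\pi\in(0,1)$, we have $J_\alpha\sim2\alpha\tau\,ab/(a+b)$ for each $\alpha\in(1,2]$.*

*Proof.* See Appendix A.1. □

## 3 AN IMPOSSIBILITY THEOREM FOR ALL PROCEDURES

Each informative feature will be hidden among decoys drawn from the law that best imitates it. Its number of decoys is proportional to its worth.

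Fix the cluster sizes, two clusters $k\ne k'$, and $c\le D/2$ features with arbitrary laws. Let $\tau_d$ and $v_d$ refer to these two clusters, and put $\Lambda=\sum_{d\le c}v_d$. Given $D-c$ further features, consider the following prior.

- The members of $P_k\cup P_{k'}$ are dealt uniformly at random into groups of sizes $n_k$ and $n_{k'}$.
- The $D$ features are put in uniformly random order.
- For each $d\le c$ with $n\tau_d\le1$, the laws $F_{dk}$ and $F_{dk'}$ are interchanged independently with probability $1/2$.

The last item says that the direction of a weak effect is unknown. By (3), an interchange alters $v_d$ by a factor of at most $e^{1/2}$.

**Theorem 3.1.** *Suppose $\Lambda\le1$. The further features can be chosen, each with the same law on clusters $k$ and $k'$, so that the mutual information between the partition and the data satisfies*
$$I(\mathcal P;\mathbf Y)\le322\,n\Lambda .$$
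*In particular, when $K=2$ the further features are pure noise.*

*Proof.* Put $N_d=1+\lfloor Dv_d/2\rfloor$, so that $\sum_dN_d\le D$. Place feature $d$ at a uniformly random position in its own block of $N_d$ features. The other features of the block have a law $\nu_d$, chosen below, on clusters $k$ and $k'$, and the law $F_{dj}$ on every other cluster $j$. Features outside the blocks are pure noise. Shuffling all the features afterwards cannot increase the information.

The subjects outside $P_k\cup P_{k'}$ carry no information, so we discard them. Given the deal, the blocks are independent. Let $\mathcal K_d$ be the KL divergence of block $d$, given the deal, from the law under which all its entries are i.i.d. $\nu_d$. It is the same for all deals, and $I(\mathcal P;\mathbf Y)\le\sum_d\mathcal K_d$. It therefore suffices to show that $\mathcal K_d\le16e^3nv_d$.

Drop the index $d$, assume $v>0$, and write $a=n_k$, $b=n_{k'}$. Let $L$ be the likelihood ratio of the informative feature against $\nu^{\otimes(a+b)}$. The block has likelihood ratio $N^{-1}\sum_{j\le N}L_j$, where $L_j$ is $L$ evaluated at position $j$.

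*Case 1: $n\tau\le1$.* Take $\nu=M$ and code the deal by signs $z_i$. Because of the interchange,
$$L=\tfrac12\prod_i(1+z_iu(y_i))+\tfrac12\prod_i(1-z_iu(y_i)).$$
Hence
$$\mathrm{Var}_\nu L=\tfrac12\{(1+\tau)^{a+b}+(1-\tau)^{a+b}\}-1\le\cosh(n\tau)-1\le(n\tau)^2.$$
Bounding KL by $\chi^2$ and using $v^2\ge\tau^2n/D$ gives $\mathcal K\le(n\tau)^2/N\le2nv$.

*Case 2: $n\tau>1$ and $\psi\le2$.* Take $\nu=M$. By convexity of KL, $\mathcal K\le n\tau\le e^2nv$.

*Case 3: $n\tau>1$ and $\psi>2$.* Choose $\rho\in(0,1/2]$ such that, with $\alpha=1/(1-\rho)$,
$$\rho(R-J_\alpha)\ge\psi-1>1.$$
Put $\eta=\alpha-1=\alpha\rho$, and choose $\nu$ within 1 of the infimum defining $J_\alpha$. Under the law of the informative feature, $\mathrm EL^\eta\le e^{1+\eta J_\alpha}$. Apply Jensen's inequality to the decoys, whose $L_j$ have mean one, and then use $\log(1+x)\le x^\eta/\eta$:
$$\mathcal K\le\mathrm E\log(1+L/N)\le\frac e\eta\Big(\frac{e^{J_\alpha}}N\Big)^\eta .$$
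Since $N\ge e^Rnv/2$ and $\eta(R-J_\alpha)\ge\alpha(\psi-1)$,
$$\Big(\frac{e^{J_\alpha}}N\Big)^\eta\le2e^2e^{-\alpha\psi}(nv)^{1-\alpha}=2e^2\,nv\,(n\tau)^{-\alpha}.$$
Thus $\mathcal K\le2e^3nv/(\rho n\tau)$, and it remains to show that $\rho n\tau\ge1/8$.

This is clear if $\rho\ge1/8$. Otherwise, (3) and $\rho R>1$ give
$$(R-n\tau)/2\le\psi\le\rho R+1\le2\rho R\le R/4 .$$
So $n\tau\ge R/2$, and $\rho n\tau\ge1/2$. □

Let $\mathrm{err}(\mathcal Q,\mathcal P)$ be the smallest fraction of subjects that must be moved to turn $\mathcal Q$ into $\mathcal P$. Let $\mathcal P'$ be a second deal, independent of everything else.

**Corollary 3.2.** *In the setting of Theorem 3.1, every procedure $\hat{\mathcal Q}$ satisfies*
$$\mathrm E\,\mathrm{err}(\hat{\mathcal Q},\mathcal P)\ge\mathrm E\,\mathrm{err}(\hat{\mathcal Q},\mathcal P')-51\sqrt\Lambda .$$
*The first term on the right, the error of a blind guess, is at least a positive constant depending only on $\kappa$. Moreover, for any cost function, the probabilities that it strictly prefers $\mathcal P$ to $\mathcal P'$ and $\mathcal P'$ to $\mathcal P$ differ by at most $26\sqrt{n\Lambda}$.*

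*Proof.* For fixed $\mathcal Q$, transposing two subjects in the deal changes $\mathrm{err}(\mathcal Q,\cdot)$ by at most $2/n$. By the Azuma–Hoeffding lemma for a random permutation, the centred error has log moment generating function at most $2t^2/n$. The Donsker–Varadhan inequality then bounds the difference of the two expectations by
$$\inf_{t>0}\,(I+2t^2/n)/t=\sqrt{8I/n}.$$

Two dealt subjects are together in $\mathcal P'$ with probability bounded away from 0 and 1. So $\hat{\mathcal Q}$ and $\mathcal P'$ disagree, in expectation, on a number of pairs of order $n^2$. Moving one subject affects fewer than $n$ pairs, which gives the second assertion.

The last assertion is Pinsker's inequality, since $\mathcal P$ and $\mathcal P'$ are exchangeable when both are independent of $\mathbf Y$. □

## 4 A COST FUNCTION THAT ATTAINS THE LIMIT

### 4.1 Construction

We charge a partition for the strongest evidence that one of its clusters can be split. The evidence comes from training a classifier on a guessed labelling and testing it on held-out pairs of subjects.

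Put $s=\lceil n/\ell\rceil$. Divide the subjects into at most $2\ell$ consecutive *folds* of at most $s$ subjects each. A *design* $\mathcal S$ consists of:

- two disjoint sets of subjects $U^+,U^-$;
- two folds $T^+,T^-$, possibly equal;
- an integer $m\ge1$ with $|U^\pm\setminus T^\pm|\ge m+2s$;
- $r\ge1$ disjoint *test pairs* $(i_p,j_p)$, with $i_p\in U^+\cap T^+$ and $j_p\in U^-\cap T^-$.

List the *training set* $U^\pm\setminus T^\pm$ in increasing order. Call its first $m$ members $C^\pm$, the next $s$ members $N^\pm$, the next $s$ members $A^\pm$, and the rest $B^\pm$. For each feature $d$ we make three computations.

**Cells.** The values of the feature on $C^+\cup C^-$ are the *cut points*. These points and the open intervals they leave form at most $m'=4m+1$ *cells*.

**Contrast.** Let $A^\pm(x)$ and $N(x)$ count the members of $A^\pm$ and of $N^+\cup N^-$ whose values lie in cell $x$. For $y\in x$ put
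$$g_d(y)=\frac{A^+(x)-A^-(x)}{1+N(x)}.$$

**Weight.** Let $\hat F,\hat G$ be the empirical cell frequencies of $B^+,B^-$. Let $\hat J=J_1(\hat F,\hat G;|B^+|,|B^-|)$, with $\hat J=0$ if either set is empty. This is the log likelihood ratio statistic for homogeneity. Put
$$w_d=\exp\{\tfrac12\min(\hat J,R)\}\in[1,W],\qquad f_d=w_dg_d .$$

The test statistic of the design is, with $0/0=0$,
$$Z_{\mathcal S}=\frac{\sum_{d,p}X_{dp}}{\big(\sum_{d,p}X_{dp}^2\big)^{1/2}},\qquad X_{dp}=f_d(Y_{di_p})-f_d(Y_{dj_p}).$$

**Definition 4.1.** *A design* challenges *a partition $\mathcal Q$ if each test pair lies within a cluster of $\mathcal Q$. Its* length *relative to $\mathcal Q$ is*
$$|\mathcal S|_{\mathcal Q}=r+\min_{Q\in\mathcal Q}|U^+\triangle Q|+\min_{Q\in\mathcal Q}|U^-\triangle Q|.$$
*Define*
$$\mathsf{cost}(\mathbf Y,\mathcal Q)=\max_{\mathcal S\text{ challenges }\mathcal Q}\frac{Z_{\mathcal S}}{\sqrt{|\mathcal S|_{\mathcal Q}}},$$
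*with value 0 if no design challenges $\mathcal Q$.*

This cost depends only on the ranks within each feature. It uses no knowledge of $K$, $\kappa$, the sparsity or the laws.

**Theorem 4.2.** *Fix a regular family $\mathcal W$, and let*
$$\Lambda=\min_{k\ne k'}\ \sum_{d:\,(F_{dk},F_{dk'})\in\mathcal W}v(F_{dk},F_{dk'};n_k,n_{k'}).$$
*Nothing beyond Definition 2.1 is assumed about the other features.*

*A. Let $\varepsilon>0$, $D\ge D_0(\varepsilon,\kappa,\mathcal W)$ and $\Lambda\ge D^\varepsilon$. With probability at least $1-D^{-\varepsilon/2}$,*
$$\mathsf{cost}(\mathbf Y,\mathcal P)\le5\sqrt{\log D}<\mathsf{cost}(\mathbf Y,\mathcal Q)$$
*simultaneously for all $\mathcal Q\ne\mathcal P$ with at most $K$ clusters.*

*B. If $n$ is fixed and $\Lambda\to\infty$, then with probability tending to one $\mathcal P$ is the unique minimizer of the cost among partitions with at most $K$ clusters.*

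In part A, $K$ need not be known: $\mathcal P$ is the partition with the fewest clusters among those of cost at most $5\sqrt{\log D}$.

In the rest of this section, $o(1)$ terms are uniform over the models in the theorem. Positive constants $c_0,C$ may change from line to line and depend only on $\kappa$ and $\mathcal W$.

### 4.2 Classification with Known Labels

We first study designs with $U^+=P_k$ and $U^-=P_{k'}$. Fix a feature, with laws $F,G$ on these clusters. Write $\mathrm E_0$ for expectation given its cut points. Given the cut points, $w$ and $g$ are independent.

Tildes denote quantities computed from the laws $\tilde F,\tilde G$ induced on the cells. Cells of zero mass are discarded. Put
$$\delta_x=F(x)-G(x),\qquad p_x=F(x)+G(x),\qquad h=\sum_x\frac{\delta_x^2}{p_x+1/s}.$$

The first lemma shows that no feature has a negative expected effect, so features cannot cancel each other.

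**Lemma 4.3.** *For all $F,G$, we have $\mathrm E_0(F-G)g\ge h$ and $\mathrm E_0(F+G)g^2\le6(h+m'/s)$.*

*Proof.* See Appendix A.2. □

The second shows that the cells retain the information in a regular feature.

**Lemma 4.4.** *There is a sequence $\omega_m\to0$, depending only on $\kappa$ and $\mathcal W$, such that the following hold for $(F,G)\in\mathcal W$.*

*A. If $m=1$, then $\mathrm Eh\ge c_0\tau$.*

*B. If $m\ge C$, then with probability at least $1/2$ we have both $h\ge c_0\tau/m$ and*
$$J_\alpha(\tilde F,\tilde G;n_k,n_{k'})\ge(1-\omega_m)J_\alpha(F,G;n_k,n_{k'})\quad\text{for all }\alpha\in(1,2].$$

*Proof.* See Appendix A.3. □

The third shows that the weight produces the exponent $\psi$ and remains small on nearly uninformative features.

**Lemma 4.5.** *Let $F,G$ be arbitrary, and suppose $a=|B^+|$ and $b=|B^-|$ are at least $\kappa n/2$.*

*A. $\mathrm E_0w\ge W\exp\{-\psi(\tilde F,\tilde G;a,b)-C\sqrt R\}$.*

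*B. If $q\ge3$ is an integer and $n\tilde\tau\le2^{-q}$, then $\mathrm E_0w^2\le e^{1+2R/q}q^{2m'}$.*

*Proof.* See Appendix A.4. □

We now sum over features. Writing $F_d,G_d$ for the two laws of feature $d$, define
$$\Gamma=\sum_d(F_d-G_d)f_d,\qquad V=\sum_d(F_d+G_d)f_d^2,\qquad\mu=\mathrm E\Gamma,\qquad\sigma^2=\mathrm EV .$$

**Proposition 4.6.** *Suppose $n>\sqrt\ell$ and $m=\lceil\ell^{1/4}\rceil$. For any two clusters and any two folds,*
$$\mu\ge D^{-o(1)}W\Lambda,\qquad\sigma^2\le D^{o(1)}(W^2+W\mu).$$

*Proof.* Here $m+3s=o(n)$. So the training sets are large enough, and $a/n_k$ and $b/n_{k'}$ are $1-o(1)$. By Lemma 4.3, $\mu\ge\sum_d\mathrm E(w_dh_d)$, a sum of nonnegative terms.

Consider a feature in $\mathcal W$, on the event of Lemma 4.4B. Since $J_\alpha$ is homogeneous and nondecreasing in the two sample sizes,
$$J_\alpha(\tilde F,\tilde G;a,b)\ge(1-\eta)J_\alpha(F,G;n_k,n_{k'})$$
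with $\eta=o(1)$. It follows that $\psi(\tilde F,\tilde G;a,b)\le\psi(F,G;n_k,n_{k'})+\eta R/2$. Lemma 4.5A now gives $\mathrm E(wh)\ge D^{-o(1)}W\tau e^{-\psi}$. Summing proves the first bound.

For the second bound, consider any feature and any cut points. We claim that
$$(h+m'/s)\,\mathrm E_0w^2\le D^{o(1)}\big(1/n+Wh\,\mathrm E_0w\big). \tag{5}$$
The term $h\,\mathrm E_0w^2$ is controlled by $w\le W$. For the other term take $q=\lceil\sqrt\ell\,\rceil$.

If $n\tilde\tau\le2^{-q}$, Lemma 4.5B gives $\mathrm E_0w^2\le D^{o(1)}$, while $m'/s\le m'\ell/n$. This proves (5) in that case.

Suppose instead that $n\tilde\tau>2^{-q}$. Since $\tilde\tau=\frac12\sum_x\delta_x^2/p_x$, some cell has $t:=\delta_x^2/p_x\ge\tilde\tau/m'$. For this cell $p_x\ge t$ and $st\ge2^{-q}/(\ell m')$. Therefore
$$sh\ge\frac{(st)^2}{1+st}\ge D^{-o(1)}.$$
So $m'/s\le D^{o(1)}h$, and (5) follows again.

Take expectations in (5), sum over $d$, and use Lemma 4.3 and $D/n=W^2$. □

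### 4.3 From Classification to Clustering

*Proof of Theorem 4.2.* Since $\Lambda\le D$, we may assume $\varepsilon\le1$.

*Step 1: the cost of the true partition.* Let $\mathcal S$ challenge $\mathcal P$. The two entries in each $X_{dp}$ are i.i.d. Condition on the training entries and on every unordered pair of test entries. The signs of the nonzero $X_{dp}$ are then independent and symmetric, so Hoeffding's inequality gives $\mathrm P(Z_{\mathcal S}>x)\le e^{-x^2/2}$ for $x>0$.

A design of length $t$ is determined by two clusters, two folds, the integer $m$, and $t$ further items. Each item is a test pair or a signed subject. There are thus at most $n^5(n^2+2n)^t\le n^{8t}$ such designs. Summing over $t\ge1$,
$$\mathrm P\{\mathsf{cost}(\mathbf Y,\mathcal P)>\lambda\}\le2n^8e^{-\lambda^2/2}. \tag{6}$$
At $\lambda=5\sqrt\ell$ this is at most $2D^{-4}$.

*Step 2: the case $n\le\sqrt\ell$.* Now $s=1$. Given $i\in P_k$ and $j\in P_{k'}$, use the design with $U^+=P_k$, $U^-=P_{k'}$, $m=1$ and the single test pair $(i,j)$. It exists because each cluster has at least four members.

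We have $|g_d|\le1$ and $1\le w_d\le e^{n/2}$. So the $X_{d1}$ are independent and bounded by $2e^{n/2}$ in absolute value. By Lemmas 4.3 and 4.4A and by (3),
$$\sum_d\mathrm EX_{d1}\ge c_0\Lambda We^{-n/2}=\zeta e^{n/2}\sqrt D,\qquad\zeta:=\frac{c_0\Lambda}{\sqrt n\,e^n}.$$
Hoeffding's inequality gives $Z_{\mathcal S}\ge\zeta/4$ with probability at least $1-e^{-\zeta^2/32}$.

Any $\mathcal Q\ne\mathcal P$ with at most $K$ clusters joins some such pair $i,j$, and the corresponding design has length at most $2n+1$. Hence, with probability at least $1-n^2e^{-\zeta^2/32}$, every such $\mathcal Q$ has cost at least $\zeta/(4\sqrt{2n+1})$. Together with (6), this proves part B. It also proves part A in this case, since then $\zeta\ge D^{\varepsilon-o(1)}$.

*Step 3: correctly labelled designs when $n>\sqrt\ell$.* Fix $k,k',T^+,T^-$, with $m=\lceil\ell^{1/4}\rceil$. Proposition 4.6 gives
$$W\le D^{-\varepsilon+o(1)}\mu,\qquad\sigma^2\le D^{-\varepsilon+o(1)}\mu^2.$$
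The terms of $\Gamma$ are independent, and $\{(F-G)f\}^2\le2(F+G)f^2$. So $\mathrm{Var}\,\Gamma\le2\sigma^2$. By the Chebyshev and Markov inequalities, with probability $1-O(D^{-3\varepsilon/4})$,
$$\Gamma\ge\mu/2,\qquad V\le D^{3\varepsilon/4}\sigma^2\le D^{-\varepsilon/4+o(1)}\mu^2. \tag{7}$$

Given the cut points, $N(x)$ and $A^+(x)+A^-(x)$ are sums of independent indicators with mean $sp_x$. By Chernoff's bound, each of the inequalities
$$A^+(x)+A^-(x)\le2sp_x+4\ell,\qquad N(x)\ge sp_x/2-4\ell$$
fails with probability at most $D^{-4}$. Together they give $|g_d|\le20\ell$ on $x$. So with probability at least $1-D^{-2}$, every $|f_d|$ is bounded by $20\ell W$.

Condition on training data satisfying this bound and (7). For a subject $i$ in $P_k\cap T^+$ or $P_{k'}\cap T^-$, put
$$S_i=\sum_df_d(Y_{di}),\qquad V_i=\sum_df_d(Y_{di})^2.$$
Bernstein's inequality shows that with probability at least $1-D^{-2}$, for all such $i$,
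$$|S_i-\mathrm ES_i|\le C(\sqrt{V\ell}+W\ell^2)\le\mu/8,\qquad V_i\le2V+CW^2\ell^3\le D^{-\varepsilon/4+o(1)}\mu^2 .$$
The conditional means of $S_i$ in the two clusters differ by $\Gamma$. Therefore every choice of $r$ test pairs has
$$Z_{\mathcal S}\ge\frac{r\mu/4}{(4r\max_iV_i)^{1/2}}\ge\sqrt r\,D^{\varepsilon/8-o(1)}. \tag{8}$$
There are at most $4K^2\ell^2$ choices of $k,k',T^+,T^-$. So (8) holds for all of them outside an event of probability $D^{-3\varepsilon/4+o(1)}$.

*Step 4: every wrong partition has a short challenge.* Let $\mathcal Q\ne\mathcal P$ have at most $K$ clusters. Put
$$t=\max_{Q\in\mathcal Q}\ \max_{k\ne k'}\ \min(|Q\cap P_k|,|Q\cap P_{k'}|).$$
Then $t\ge1$, because otherwise $\mathcal Q$ would refine $\mathcal P$.

We claim that every $P_k$ is within symmetric difference $2t/\kappa^2$ of a cluster of $\mathcal Q$. This is trivial if $t\ge\kappa^2n$. Otherwise $t<n_k/K$, so each $P_k$ has more than $t$ members in some cluster $Q_{(k)}$ of $\mathcal Q$. By the definition of $t$ these $K$ clusters are distinct, and so they exhaust $\mathcal Q$. Also $|Q_{(k)}\cap P_{k'}|\le t$ for $k'\ne k$. Hence $|P_k\triangle Q_{(k)}|\le2Kt$, which proves the claim.

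Take $Q,k,k'$ attaining $t$, and let $r=\lceil t/(2\ell)\rceil$. Some fold $T^+$ contains at least $r$ members of $Q\cap P_k$, and some fold $T^-$ contains at least $r$ members of $Q\cap P_{k'}$. Pair them, and take $U^+=P_k$, $U^-=P_{k'}$ and $m$ as in Step 3.

This design challenges $\mathcal Q$, and its length is at most $r+4t/\kappa^2\le9\ell r/\kappa^2$. By (8),
$$\mathsf{cost}(\mathbf Y,\mathcal Q)\ge D^{\varepsilon/8-o(1)}>5\sqrt\ell .$$
Together with (6), this completes part A. □

## 5 THRESHOLDS IN THREE REGIMES

Take $K=2$. A *signal* is a list of $c\le D/2$ pairs from a fixed regular family. Consider all models that contain these features in any positions, with the two laws in either order whenever $n\tau\le1$. The other features are arbitrary.

We say that clustering is *possible* if the minimizer of our cost among partitions with at most two clusters equals $\mathcal P$ with probability tending to one, uniformly over these models. We say that it is *impossible* if, for some choice of pure noise and under the prior of Section 3, no procedure improves on a blind guess by more than $o(1)$.

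Our theorems show that clustering is possible if $\Lambda\ge D^\varepsilon$ and impossible if $\Lambda\to0$. For $K>2$ the two theorems match in the same way on any class of signals closed under the interchanges, with $\Lambda$ replaced by its infimum over the class.

### 5.1 Fixed Sample Size

**Corollary 5.1.** *For fixed $n$, clustering is possible if $D^{-1/2}\sum_{d\le c}\tau_d\to\infty$ and impossible if $D^{-1/2}\sum_{d\le c}\tau_d\to0$.*

*Proof.* By (3), $v_d\asymp\tau_d/\sqrt D$. Apply Theorem 4.2B and Corollary 3.2. □

For the shifts of Lemma 2.5, the sum is comparable to $\sum_d\Delta_d^2$. So the barrier found in [1] belongs to the data. When $n$ is fixed and the noise is unknown, no choice of cost and no feature selection can remove it.

### 5.2 Logarithmic Sample Size

**Corollary 5.2.** *Let $F\ne G$ be any two laws on $\mathbb R$. Let the signal consist of $c=D^{\gamma+o(1)}$ copies of $(F,G)$, where $0<\gamma<1/2$. Suppose $n_1/n\to\pi\in(0,1)$ and $n/\log D\to t\in(0,\infty)$. Put $I_\alpha=J_\alpha(F,G;\pi,1-\pi)$ and*
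$$t^*=\sup_{\gamma<\rho\le1/2}\frac{1-\gamma/\rho}{I_{1/(1-\rho)}}.$$
*Clustering is possible if $t>t^*$. It is impossible if $t<t^*$, even for a procedure that knows $F$ and $G$.*

*Proof.* A single pair is regular. We have $R/\ell\to1$ and $J_\alpha/\ell\to tI_\alpha$ uniformly in $\alpha$. Hence
$$\frac{\log\Lambda}{\log D}\to\gamma-\sup_{0\le\rho\le1/2}\rho\,(1-tI_{1/(1-\rho)}).$$
The limit is negative if $t<t^*$. Suppose $t>t^*$. The terms with $\rho\le\gamma/2$ are at most $\gamma/2$, and the others are at most $\gamma-(t-t^*)I_1\gamma/2$. So the limit is positive. □

For equal clusters and binary features with success probabilities $p$ and $1-p$, symmetry gives $I_\alpha=\log2-H_\alpha(p)$, where $H_\alpha$ is Rényi entropy. For mutually singular $F$ and $G$, $I_\alpha$ equals the binary entropy $H(\pi)$, and
$$t^*=\frac{1-2\gamma}{H(\pi)}.$$
Thus, with equal clusters, even $D^\gamma$ features that each separate the clusters perfectly require $(1-2\gamma+o(1))\log_2D$ subjects.

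### 5.3 Weak Shifts

Let $t_0(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $t_0(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$.

**Corollary 5.3.** *Let $n=D^{\theta+o(1)}$ with $0\le\theta<1$, $n/\log D\to\infty$ and $n_1/n\to\pi\in(0,1)$. Let the signal consist of $c=D^{1-\beta+o(1)}$ shifts of size $\Delta$ of a density $f_0$ as in Lemma 2.5, where $(1-\theta)/2<\beta<1-\theta$ and, for a fixed $t>0$,*
$$n\pi(1-\pi)\,\mathcal I\Delta^2=2t\log D .$$
*Clustering is possible if $t>(1-\theta)\,t_0(\beta/(1-\theta))$, and impossible if the reverse strict inequality holds.*

*Proof.* Lemma 2.5 gives $\tau=D^{-\theta+o(1)}$ and $J_\alpha/\ell\to\alpha t$ for each $\alpha\in(1,2]$. Since $J_\alpha$ is monotone in $\alpha$, we may pass to the limit in $\psi/\ell$. With $t'=t/(1-\theta)$,
$$\frac{\log\Lambda}{\log D}\to(1-\theta)\Big\{1-\frac\beta{1-\theta}-\max_{0\le\rho\le1/2}\rho\Big(1-\frac{t'}{1-\rho}\Big)\Big\}.$$
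The maximum is $1/2-t'$ for $t'\le1/4$, and $(1-\sqrt{t'})_+^2$ for $t'\ge1/4$. Solving for the sign of the limit gives the result. □

This is the boundary of [10] for classification with labels and known normal noise. Here it is attained with no labels and no knowledge of $f_0$.

Away from this scale, Lemma 2.3 gives $\Lambda\asymp c\Delta^2\sqrt{n/D}$ when $n\Delta^2\le1$, and $\Lambda\asymp c\Delta^2$ when $n\Delta^2/\log D\to\infty$. These are the exponents of [2] for signals of balanced signs, now for every noise density with finite Fisher information.

### 5.4 Scope of the Results

For growing $n$, we do not resolve the window in which $\Lambda$ is bounded away from zero but is only $D^{o(1)}$. Independence of the features is used in both theorems.

Regularity cannot simply be dropped from Theorem 4.2. If $F$ and $G$ are uniform on complementary random halves of a sufficiently fine grid, then $\tau=1$. Yet a procedure that does not know the halves sees almost exactly uniform noise.

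Finally, Theorem 4.2 is a statistical result. For $n=O(\log D)$ and bounded $K$, exhaustive minimization takes time polynomial in $D$. For polynomial $n$, a gap between statistical and computational limits is expected even with normal noise [2].

## A APPENDIX: ADDITIONAL PROOFS

### A.1 Proof of Lemma 2.5

*Part A.* Take $F$ with density $f_0$ and $G_j$ with density $f_j=f_0(\cdot-\Delta_j)$. It suffices to show that the scores converge whenever $\Delta_j\to\Delta$ and the $\Delta_j$ have one sign. The densities $m_j=(f_0+f_j)/2$ converge in $L^1$ to a density $m$, and
$$u_j\sqrt{m_j}=(\sqrt{f_0}-\sqrt{f_j})\,\frac{\sqrt{f_0}+\sqrt{f_j}}{2\sqrt{m_j}},$$
where the last factor is at most 1.

If $\Delta\ne0$, this converges in $L^2(\mathbb R)$ to a nonzero limit, by continuity of translation. If $\Delta=0$, then after division by $\Delta_j$ it converges to $(\sqrt{f_0})'$, whose squared norm is $\mathcal I/4$. This proves the assertions about $\tau$. In both cases $y_j=u_j/\sqrt{\tau_j}$ satisfies $y_j\sqrt{m_j}\to y\sqrt m$ in $L^2(\mathbb R)$ for some $y\in L^2(M)$.

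For any bounded continuous $y_0$, we therefore have $\|y_j-y_0\|_{L^2(M_j)}\to\|y-y_0\|_{L^2(M)}$. Also $y_0\circ M_j^{-1}\to y_0\circ M^{-1}$ boundedly and almost everywhere. Since $y_0$ can be taken arbitrarily close to $y$, the scores $y_j\circ M_j^{-1}$ converge in $L^2(0,1)$.

*Part B.* Compactness makes the squared scores uniformly integrable. Hence
$$\int u^2\,\mathbf 1\{|u|>\tau^{1/4}\}\,dM=o(\tau). \tag{9}$$
Write $\pi=a/(a+b)$.

For the upper bound take $\nu=\pi F+(1-\pi)G$. Then
$$\frac{dF}{d\nu}-1=\frac{2(1-\pi)u}{1+(2\pi-1)u},$$
which has $\nu$-mean zero. A second order expansion and (9) give $\mathsf D_\alpha(F\|\nu)\sim2\alpha(1-\pi)^2\tau$. In the same way $\mathsf D_\alpha(G\|\nu)\sim2\alpha\pi^2\tau$. The weighted sum of these is the stated value.

For the lower bound let $\rho=1-1/\alpha$. For bounded $y>0$, Hölder's inequality gives
$$\log F(y^\rho)\le\rho\,\mathsf D_\alpha(F\|\nu)+\rho\log\nu y.$$
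Put $e=2\alpha u\,\mathbf 1\{|u|\le\tau^{1/4}\}$. Apply the inequality to $F$ with $y=1+(1-\pi)e$, and to $G$ with $y=1-\pi e$. Since $a\log(1+(1-\pi)\nu e)+b\log(1-\pi\nu e)\le0$ for every $\nu$,
$$\rho J_\alpha\ge a\log F\big[(1+(1-\pi)e)^\rho\big]+b\log G\big[(1-\pi e)^\rho\big].$$
By (9), $(F-G)e\sim4\alpha\tau$, and both $Fe^2$ and $Ge^2$ are asymptotic to $4\alpha^2\tau$. Also $Fe$ and $Ge$ are $O(\tau^{3/4})$. Expanding, the right side is asymptotic to
$$\frac{ab}{a+b}\,\rho\,\{4\alpha-2\alpha^2(1-\rho)\}\,\tau=2\alpha\rho\tau\,\frac{ab}{a+b}.\qquad\square$$

### A.2 Proof of Lemma 4.3

Given the cut points, $N=N(x)$ is a sum of independent indicators with mean $\lambda=sp_x$. It is independent of $A^+(x)-A^-(x)$, which has mean $s\delta_x$ and variance at most $\lambda$. Jensen's inequality gives $\mathrm E_0(1+N)^{-1}\ge(1+\lambda)^{-1}$. Therefore
$$\mathrm E_0(F-G)g\ge\sum_x\frac{s\delta_x^2}{1+sp_x}=h.$$

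Next,
$$\mathrm E_0\frac1{(N+1)(N+2)}=\int_0^1(1-t)\,\mathrm E_0t^N\,dt\le\int_0^1(1-t)e^{-\lambda(1-t)}dt\le\lambda^{-2}.$$
So $\mathrm E_0(1+N)^{-2}\le\min(1,2\lambda^{-2})\le6(1+\lambda)^{-2}$, and
$$\mathrm E_0(F+G)g^2\le6\sum_x\frac{p_x(s^2\delta_x^2+sp_x)}{(1+sp_x)^2}\le6(h+m'/s).\qquad\square$$

### A.3 Proof of Lemma 4.4

By the Cauchy–Schwarz inequality,
$$h\ge\frac{(\sum_x|\delta_x|)^2}{2+m'}. \tag{10}$$
The closure of the set of scores is compact and consists of unit vectors. So, with $\Phi(t)=\int_0^t\varphi$, both $\|\varphi\|_1$ and $\|\Phi\|_2$ are bounded below by a positive constant.

*Part A.* Let $y=M^{-1}(t)$. The function $\Phi$ is linear on the interval from $M(-\infty,y)$ to $M(-\infty,y]$, which contains $t$. At the two ends, $2\sqrt\tau\,\Phi$ equals $(F-G)(-\infty,y)$ and $(F-G)(-\infty,y]$. If $y$ is a cut point, both are at most $\sum_x|\delta_x|$ in absolute value.

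One of the two cut points, chosen by a fair coin, has law $M$. Hence $\mathrm E(\sum_x|\delta_x|)^2\ge4\tau\|\Phi\|_2^2$, and (10) gives the claim.

*Part B.* By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-4e^{-\sqrt m/2}$ every open cell has mass at most $m^{-1/4}$ under both $F$ and $G$. We work on this event.

The preimages of the cells under $M^{-1}$ are intervals. On the preimage of a single point $\varphi$ is constant, so that interval may be subdivided freely. Conditional expectations over interval partitions converge strongly to the identity as the mesh tends to zero, and hence uniformly on compact sets. So $\tilde u=\mathrm E_M(u\mid\text{cell})$ satisfies
$$\|u-\tilde u\|_{L^2(M)}^2\le\omega\tau,$$
where $\omega>0$ depends only on $m$ and $\mathcal W$ and tends to zero with $1/m$. In particular,
$$\sum_x|\delta_x|=2\|\tilde u\|_{L^1(M)}\ge2\sqrt\tau\,(\|\varphi\|_1-\sqrt\omega),$$
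and (10) gives the bound on $h$.

Taylor's theorem within each cell gives $\int(u^{2j}-\tilde u^{2j})\,dM\le\tau\min\{1,j(2j-1)\omega\}$. By (4),
$$\mathrm{JS}(F,G)-\mathrm{JS}(\tilde F,\tilde G)\le\tau\sum_{j\ge1}\min(j^{-2},\omega)\le2\sqrt\omega\,\tau. \tag{11}$$

Fix $\alpha\in(1,2]$. Let $\tilde\nu$ attain $\tilde J_\alpha=J_\alpha(\tilde F,\tilde G;n_k,n_{k'})$, and put $\nu'=(1-\gamma)\tilde\nu+\gamma\tilde M$ with $\gamma=\omega^{1/4}$. By convexity,
$$n_k\mathsf D_\alpha(\tilde F\|\nu')+n_{k'}\mathsf D_\alpha(\tilde G\|\nu')\le\tilde J_\alpha+\gamma n\tau. \tag{12}$$
Lift $\nu'$ to a law $\nu$ on $\mathbb R$ by spreading the mass of each cell proportionally to $M$. With $\xi=1+u$,
$$e^{(\alpha-1)\mathsf D_\alpha(F\|\nu)}=\sum_xM(x)\Big(\frac{M(x)}{\nu'(x)}\Big)^{\alpha-1}\mathrm E_M(\xi^\alpha\mid x).$$

The function $4(\alpha-1)t\log t-t^\alpha$ is convex on $[0,2]$. So, with $\tilde\xi=1+\tilde u$,
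$$\mathrm E_M(\xi^\alpha\mid x)\le\tilde\xi^\alpha+4(\alpha-1)\big\{\mathrm E_M(\xi\log\xi\mid x)-\tilde\xi\log\tilde\xi\big\}.$$
Substitute this, and use $M(x)/\nu'(x)\le1/\gamma$ and $\mathsf D_\alpha(\tilde F\|\nu')\ge0$. The result is
$$\mathsf D_\alpha(F\|\nu)\le\mathsf D_\alpha(\tilde F\|\nu')+\frac4\gamma\big\{\mathrm{KL}(F\|M)-\mathrm{KL}(\tilde F\|\tilde M)\big\}.$$
The same holds for $G$. Combining these with (11) and (12) gives $J_\alpha\le\tilde J_\alpha+9\omega^{1/4}n\tau$. Lemma 2.3 gives $n\tau\le J_\alpha/\kappa$, so we may take $\omega_m=9\omega^{1/4}/\kappa$. □

### A.4 Proof of Lemma 4.5

*Part A.* Let $\Theta=(F',G')$ range over the compact convex set of pairs of laws on the cells with $F'\ll\tilde F$ and $G'\ll\tilde G$. Define
$$\mathcal K(\Theta)=a\,\mathrm{KL}(F'\|\tilde F)+b\,\mathrm{KL}(G'\|\tilde G),\qquad\mathcal K_\nu(\Theta)=a\,\mathrm{KL}(F'\|\nu)+b\,\mathrm{KL}(G'\|\nu),$$
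and $J(\Theta)=\inf_\nu\mathcal K_\nu(\Theta)$. Here $\nu$ ranges over strictly positive laws on the cells.

For $\rho\le1/2$, the function $\mathcal K-\rho\mathcal K_\nu$ is convex in $\Theta$ and concave in $\nu$. By the Gibbs variational principle, its minimum over $\Theta$ is
$$-\rho\{a\mathsf D_\alpha(\tilde F\|\nu)+b\mathsf D_\alpha(\tilde G\|\nu)\},\qquad\alpha=1/(1-\rho).$$
Sion's minimax theorem therefore gives $\min_\Theta(\mathcal K-\rho J)\le-\rho J_\alpha(\tilde F,\tilde G;a,b)$.

The function $\mathcal K+\rho(R-J)$ is continuous and convex in $\Theta$, and linear in $\rho$. A second application of the minimax theorem gives a pair $\Theta$ with
$$\mathcal K(\Theta)+\tfrac12(R-J(\Theta))_+\le\psi(\tilde F,\tilde G;a,b). \tag{13}$$

Fix this $\Theta$, and write $J=J(\Theta)$ and $M'=(aF'+bG')/(a+b)$. Let $\mathrm E'$ denote expectation when the cells $x_i$ of the subjects in $B^+$ and $B^-$ are drawn from $F'$ and $G'$. Put
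$$X=\sum_{i\in B^+}\log\frac{F'}{M'}(x_i)+\sum_{i\in B^-}\log\frac{G'}{M'}(x_i).$$
Then $\hat J\ge X$. Indeed, $\hat J-X$ is a sum over cells of the cell count times a KL divergence, namely that of the observed label proportions from $(aF',bG')/((a+b)M')$.

We have $\mathrm E'X=J$. The ratios $F'/M'$ and $G'/M'$ lie in $[0,2/\kappa]$, and on this interval $t\log^2t\le C(t\log t-t+1)$. Hence $\mathrm{Var}'X\le CJ$.

Let $\lambda=\min(1,R/J)$, with $\lambda=1$ if $J=0$. Since $\hat J\ge\max(X,0)\ge\lambda X$ and $\lambda J=\min(J,R)$,
$$\mathrm E'\min(\hat J,R)\ge\lambda J-\lambda\,\mathrm E'|X-J|\ge\min(J,R)-\sqrt{CR}.$$
The Donsker–Varadhan inequality now gives
$$\log\mathrm E_0w\ge\mathrm E'\log w-\mathcal K(\Theta)\ge\frac R2-\frac12(R-J)_+-\mathcal K(\Theta)-C\sqrt R,$$
and (13) completes the proof.

*Part B.* We use Theorem I.3 of Agrawal [23]. It states that if $\hat H$ is the empirical law of $a$ independent draws from a law $H$ on at most $m'$ points, then
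$$\mathrm E\exp\{\lambda a\,\mathrm{KL}(\hat H\|H)\}\le(1-\lambda)^{-(m'-1)}\qquad(0\le\lambda<1).$$

Let $\mathrm E_M$ denote expectation when the cells of all subjects in $B^+\cup B^-$ are i.i.d. $\tilde M$. Since $\hat J\le a\,\mathrm{KL}(\hat F\|\tilde M)+b\,\mathrm{KL}(\hat G\|\tilde M)$, we obtain $\mathrm E_Me^{\lambda\hat J}\le(1-\lambda)^{-2m'}$.

Let $L$ be the likelihood ratio of the actual law of these cells against this one. The binomial expansion gives $\int(1\pm\tilde u)^q\,d\tilde M\le1+2^q\tilde\tau$, so $\mathrm E_ML^q\le e$. Finally, $\min(\hat J,R)\le2R/q+(1-2/q)\hat J$. By Hölder's inequality,
$$\mathrm E_0w^2\le e^{2R/q}\,(\mathrm E_ML^q)^{1/q}\,\Big(\mathrm E_Me^{(1-1/(q-1))\hat J}\Big)^{1-1/q}\le e^{1+2R/q}q^{2m'}.\qquad\square$$
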